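\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dens}{\overline{\operatorname{dens}}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}
\begin{document}

\title{How often does a large mean make all its summands large?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n\geq2$ independent random variables, each unbounded above, and let
$L_n(a)$ be the probability that all of them exceed $a$, given that their mean
does. We prove that for every $\delta>0$ the levels $a>0$ with
$L_n(a)\geq\delta$ have upper density at most $1/n$, and that this value is
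attained. For positive i.i.d.\ summands with tail $e^{-h}$ we prove more:
$L_n(a)\leq Mh(a)^{-(n-1)/2}$ outside a fraction $1/n+\varepsilon$ of any
interval $(0,T)$, where $M$ depends only on $n$ and $\varepsilon$. Both the
fraction $1/n$ and the exponent are optimal. No regularity of the tails is
assumed. The constant $1/n$ comes from Mann's theorem on sums of sets of
integers.
\end{abstract}

\section{Introduction}

\subsection{Context and scope}

Let $X_1,\dots,X_n$, $n\geq2$, be independent real random variables, each
unbounded above, and put $S_n:=X_1+\dots+X_n$. To a level $a$ attach the events
\[
C_a:=(S_n/n>a),\qquad I_a:=\bigcap_{i=1}^n(X_i>a),
\]
and the conditional probability
\[
L_n(a):=P(I_a\mid C_a).
\]
Borrowing a word from Broniatowski and Cao \cite{BC}, we call $L_n(a)$ the
\emph{loyalty} of the mean at level $a$. Our question is the following. If the
laws of the summands may be chosen freely, at what proportion of the levels can
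the mean be loyal?

For regular light tails a large mean is produced by summands which are all
close to it. This is the democratic localization of Frisch and Sornette
\cite{FS}. It is studied in \cite{BC} for walks whose length grows with the
level, and the conditional law of the summands is described in \cite{BBC}.
Localization concerns a window on both sides of $a$. The introduction of
\cite{BC}, in its display (7), also attributes to light tails the one-sided
property
\begin{equation}
\lim_{a\to\infty}L_n(a)=1. \label{loyal}
\end{equation}
The theorems of that paper do not use (\ref{loyal}), and the one-sided problem
turns out to behave quite differently.

The closest earlier work is by Feldheim and Feldheim \cite{FF}. Answering a
question of Alon, they proved that
\begin{equation}
\liminf_{a\to\infty}L_n(a)=0 \label{FF}
\end{equation}
for two independent nonnegative unbounded summands, and for any number of them
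if they are identically distributed. In the latter case they allow weighted
means. Thus (\ref{loyal}) fails along some sequence of levels. They also
noted that $L_2$ can approach $1$ along another sequence. Steinerberger
\cite{St} gave a quantitative estimate, at one suitably chosen level, for two
i.i.d.\ summands with a bounded density. These results leave open whether
(\ref{loyal}) could hold after a sparse set of levels is discarded.

We show that it cannot. For independent summands which are unbounded above,
and every $\delta>0$,
\begin{equation}
\limsup_{T\to\infty}\frac1T\,\big|\{a\in(0,T):L_n(a)\geq\delta\}\big|
\leq\frac1n. \label{main}
\end{equation}
On the other hand there is a law for which $L_n(a)\to1$ along a set of density
$1/n$. So $1/n$ is the answer to our question, whether loyalty is required with
probability close to $1$ or merely with probability bounded away from $0$.

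When the summands have a common tail $e^{-h}$, we obtain a non-asymptotic and
distribution-free form of (\ref{main}), in which $\delta$ is replaced by a
threshold of the optimal order $h(a)^{-(n-1)/2}$. In that case we also show
that the left side of (\ref{main}) vanishes unless the tail has abrupt drops,
in a sense defined in Section 3.

The proof begins as in \cite{FF}: one looks for a level $y$ such that many
configurations with mean $y$ are about as likely as $(y,\dots,y)$. In the
oscillating case of \cite{FF} this level maximizes the distance from $h$ to
its convex minorant. Here $y$ must lie in a prescribed set $A$, of which only
the measure is known. A maximization over $A$ controls $h$ on $A$ alone, so the
competing configurations need to have their coordinates in $A$ too. We
therefore need many solutions of
\[
x_1+\dots+x_n=ny,\qquad x_i\in A.
\]
Mann's theorem supplies them once the density of $A$ exceeds $1/n$. The window
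in which they are found depends on $y$, since $A$ may have holes of all sizes.
The main work is to build one barrier function which is suited to all these
windows at once.

Section 2 fixes the notation and quotes the two results from additive number
theory that we use. Section 3 treats identically distributed summands and gives
the examples showing optimality. Section 4 allows different laws. Section 5
applies the i.i.d.\ bound to long walks and to other statistics. The longer
proofs are in the Appendix.

\section{Notation and hypotheses}

Throughout, $n\geq2$, the summands are independent, and $P(X_i>x)>0$ for all
$i$ and all real $x$. Except in Section 4 and in the proof of its theorem, they
are copies of one variable $X$, and
\[
h(x):=-\log P(X>x).
\]
The function $h$ is finite, nondecreasing and right-continuous, hence upper
semicontinuous, and $h(x)\to\infty$ as $x\to\infty$. Since $I_a\subset C_a$, we
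have $L_n(a)=e^{-nh(a)}/P(C_a)$. Splitting the sum into two blocks gives, with
$L_1:=1$,
\begin{equation}
L_{n+m}(a)\leq L_n(a)L_m(a). \label{submult}
\end{equation}

We write $|A|$ for Lebesgue measure, $\#D$ for cardinality, and
\[
\dens A:=\limsup_{T\to\infty}|A\cap(0,T)|/T.
\]
For a bounded Borel set $B$, the $n$-fold convolution $\one_B^{*n}(z)$ measures
the set of solutions of $x_1+\dots+x_n=z$ in $B$.

We use the following two facts.

\medskip\noindent\textbf{(M)} \emph{Let $D$ be a set of nonnegative integers
with $0\in D$ and $\#(D\cap[1,l])\geq l/n$ for all integers $l\geq1$. Then every
nonnegative integer is a sum of $n$ elements of $D$.}

\medskip\noindent\textbf{(G)} \emph{For every $n\geq2$ and $\eta>0$ there is
$\gamma\in(0,1]$ such that the following holds for large $N$. If
$D\subset\{0,\dots,N\}$ and $j_1+\dots+j_n=N$ has at most $\gamma N^{n-1}$
solutions in $D$, then one can delete at most $\eta N$ elements of $D$ so that
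no solution remains.}

\medskip
Statement (M) follows by iterating Mann's theorem on Schnirelmann density
\cite{Ma}. Statement (G) is trivial for $n=2$. For $n\geq3$ it is Green's
removal lemma \cite[Theorem 1.5]{Gr}, applied to $D,\dots,D,D-N$ in
$\mathbb{Z}/(nN+1)\mathbb{Z}$.

\section{Loyal levels for identically distributed summands}

Our results rest on a deterministic lemma. It says that any subset of $(0,1)$
of measure larger than $1/n$ contains a point at which a given monotone function
has an approximate upper tangent, valid on a set with many solutions of the
above equation.

\begin{lemma}\label{contact}
For $n\geq2$ and $\varepsilon>0$ there are $c,\kappa\in(0,1]$ with the following
property. Let $g:\mathbb{R}\to[0,\infty)$ be nondecreasing, right-continuous,
and zero on $(-\infty,0]$. Let $A\subset(0,1)$ be a Borel set with
$|A|>1/n+\varepsilon$ on which $g\geq1$. Then there exist $y\in A$, numbers
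$\tau,d>0$, and a compact set $V\subset\mathbb{R}$ of diameter at most $nd$,
such that
\begin{align}
\tau d&\geq c\sqrt{g(y)}, \label{c1}\\
g(x)&\leq g(y)+\tau(x-y)+1 &&\text{for }x\in V, \label{c2}\\
\one_V^{*n}(ny+t)&\geq\kappa d^{\,n-1} &&\text{for }0\leq t\leq d. \label{c3}
\end{align}
\end{lemma}

\begin{theorem}\label{iid}
For $n\geq2$ and $\varepsilon>0$ there is a constant $M=M(n,\varepsilon)$ such
that, for i.i.d.\ summands with any law unbounded above, any $u\in\mathbb{R}$
and any $T>0$,
\[
\Big|\Big\{a\in(u,u+T):\ L_n(a)\,\big(h(a)-h(u)\big)^{(n-1)/2}>M\Big\}\Big|
\leq\Big(\frac1n+\varepsilon\Big)T.
\]
\end{theorem}

For $X>0$ and $u=0$ this says that the inequality
\[
P(S_n>na)\geq\frac1M\,P(X>a)^n\Big(\log\frac1{P(X>a)}\Big)^{(n-1)/2}
\]
holds on a fraction at least $1-1/n-\varepsilon$ of every interval $(0,T)$. Our
constant $M$ depends on (G) and is very large.

\begin{corollary}\label{density}
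Let the summands be i.i.d.\ and unbounded above. For every Borel function
$\omega$ with $\omega(a)\to\infty$,
\[
\dens\{a:\ L_n(a)h(a)^{(n-1)/2}\geq\omega(a)\}\leq1/n.
\]
In particular (\ref{main}) holds for every $\delta>0$, and
\begin{equation}
\limsup_{T\to\infty}\frac1T\int_0^TL_n(a)\,da\leq\frac1n. \label{cesaro}
\end{equation}
\end{corollary}

\begin{proof}
For large $a$ we have $h(a)-h(0)\geq h(a)/2$. Apply Theorem \ref{iid} with
$u=0$, then let $T\to\infty$ and $\varepsilon\to0$. The choice
$\omega=\delta h^{(n-1)/2}$ gives (\ref{main}). As $L_n\leq1$, the left side of
(\ref{cesaro}) is at most $1/n+\delta$ for every $\delta>0$.
\end{proof}

\begin{example}\label{lattice}\normalfont
\textbf{The fraction $1/n$ is attained.} Let $P(X=k)$ be proportional to
$e^{-k^3}$ for $k=1,2,\dots$ For $a\in[k-1/n,k)$ we have $C_a=(S_n\geq nk)$. The
identity
\[
x^3-k^3=3k^2(x-k)+(x+2k)(x-k)^2
\]
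shows that $\sum x_i^3-nk^3\geq2k\sum(x_i-k)^2$ whenever $x_i\geq0$ and
$\sum x_i\geq nk$. Hence, for these $a$,
\[
1\leq\frac1{L_n(a)}\leq\frac{P(S_n\geq nk)}{P(X=k)^n}
\leq\Big(\sum_{j\in\mathbb{Z}}e^{-2kj^2}\Big)^n,
\]
and the right side tends to $1$ as $k\to\infty$. So, for every $n$, the loyalty
tends to $1$ along a set of density $1/n$. Equality holds in (\ref{cesaro}),
and in (\ref{main}) for every $\delta\in(0,1)$.

Atoms are not essential. Replace $X$ by $X-U/(X+1)$, where $U$ is uniform on
$[0,1]$ and independent of $X$. The new variable has a density. For
$k-1/n\leq a<k-1/(k+1)$ the event $I_a$ is unchanged and $C_a$ can only shrink,
so the same conclusions hold.
\end{example}

\begin{example}\label{gauss}\normalfont
\textbf{The exponent is attained.} If $X$ is standard normal, then as
$a\to\infty$
\[
L_n(a)=\frac{P(X>a)^n}{P(X>a\sqrt n)}\sim\sqrt n\,\big(4\pi h(a)\big)^{-(n-1)/2}.
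\]
With a larger exponent in Theorem \ref{iid}, all large levels would be
exceptional.
\end{example}

The tail in Example \ref{lattice} is flat for a while and then collapses. Some
behaviour of this kind is necessary. Say that the tail of $X$ \emph{has cliffs}
if there are $x_k\to\infty$ and $t_k>0$ such that
\[
\inf_kP(X>x_k+t_k\mid X>x_k)>0,\qquad P(X>x_k+2t_k\mid X>x_k)\to0.
\]

\begin{theorem}\label{cliffs}
Let the summands be i.i.d.\ and unbounded above, with a tail that has no
cliffs. Then $\dens\{a:L_n(a)\geq\delta\}=0$ for all $n\geq2$ and $\delta>0$.
\end{theorem}

\begin{example}\normalfont
The conclusion cannot be strengthened to $L_n(a)\to0$. Let $X>0$ have hazard
rate $2^k$ on $[k,k+1)$, for $k\geq0$. If $h(x+t)-h(x)$ stays bounded as
$x\to\infty$, then $t\to0$, and the hazard rate varies by a factor at most $2$
on $[x,x+2t]$. So there are no cliffs. For $k\geq1$ and $t>0$, the density at
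$k-t$ is at most $2^{k-1}\exp(-h(k)+2^{k-1}t)$, while
$P(X>k+t)\leq\exp(-h(k)-2^kt)$. Therefore
\[
\frac1{L_2(k)}\leq1+2\int_0^\infty2^{k-1}e^{-2^{k-1}t}\,dt=3.
\]
\end{example}

\section{Loyal levels for summands with different laws}

One might hope to exceed $1/n$ by giving the summands different laws, with
cliffs at different places. This is impossible.

\begin{theorem}\label{noniid}
Let $X_1,\dots,X_n$, $n\geq2$, be independent and each unbounded above. Then
\[
\dens\{a:\ L_n(a)\geq\delta\}\leq1/n
\]
for every $\delta>0$. Consequently (\ref{cesaro}) holds.
\end{theorem}

In particular (\ref{FF}) holds for any number of such summands, which is the
equal-weights case of a problem raised in \cite{FF}. We do not claim the rate
of Theorem \ref{iid} for different laws.

\section{Application}

We return to i.i.d.\ summands. In \cite{BC} the length of the walk and the level
grow together. In that regime the exceptional levels can be given arbitrarily
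small density, uniformly in the length.

\begin{proposition}
Let $0<\varepsilon<1$. There is $n_0=n_0(\varepsilon)$ such that, for every law
unbounded above, one can find a set $\mathcal{E}$ with
$\dens\mathcal{E}\leq\varepsilon$ and
\[
L_n(a)\leq h(a)^{-(1-\varepsilon)n/2}
\qquad\text{for all }n\geq n_0\text{ and }a\in(0,\infty)\setminus\mathcal{E}.
\]
\end{proposition}

\begin{proof}
Fix an integer $m\geq3/\varepsilon$. Let $\mathcal{E}$ consist of the levels at
which $h(a)\leq1$ or $L_m(a)h(a)^{(m-2)/2}\geq1$. Corollary \ref{density}, with
$\omega=\sqrt h$, gives $\dens\mathcal{E}\leq1/m$. By (\ref{submult}),
$L_n\leq L_m^{\lfloor n/m\rfloor}$. It remains to note that
$(m-2)\lfloor n/m\rfloor\geq(1-3/m)n$ for $n\geq m^2$.
\end{proof}

Thus $L_n(a_n)^{1/n}\to0$ whenever $a_n\to\infty$ outside $\mathcal{E}$. This
holds however narrow the window around $a_n$ in which the summands localize.

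Next, passing to another convex statistic does not increase the bound $1/n$.
Let $\mathcal{F}$ be the class of convex functions
$F:\mathbb{R}^n\to\mathbb{R}$ with $F(x,\dots,x)\geq x$ for all $x$. It contains
the weighted means and all norms with $\|(1,\dots,1)\|=1$.

\begin{proposition}
Let the summands be i.i.d.\ and unbounded above, and let $\delta>0$. Outside one
set of positive levels of upper density at most $1/n$,
\[
P\big(I_a\mid F(X_1,\dots,X_n)>a\big)<\delta\qquad\text{for all }F\in\mathcal{F}.
\]
\end{proposition}

\begin{proof}
The average of the $n$ cyclic shifts of $(X_1,\dots,X_n)$ is
$(S_n/n,\dots,S_n/n)$. On $C_a$, convexity therefore makes $F$ exceed $a$ at one
of these shifts. Hence $P(F>a)\geq P(C_a)/n$, and
$P(I_a\mid F>a)\leq nL_n(a)$. Apply (\ref{main}) with $\delta/n$.
\end{proof}

\section{Appendix}

\subsection{A counting form of Mann's theorem}

The next lemma combines two familiar devices. One is to move the origin so as
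to obtain Schnirelmann density; see \cite[Chapter 12]{DGL}. The other is to use
a removal lemma to pass from one solution to many; see for instance \cite{MS}.

\begin{lemma}\label{count}
For $n\geq2$ and $\sigma>0$ there is $\kappa\in(0,1]$ with the following
property. If $z>0$ and a bounded Borel set $B\subset[0,\infty)$ satisfies
\[
|B\cap[0,x]|\geq(1/n+\sigma)x\qquad\text{for }0\leq x\leq z,
\]
then $\one_B^{*n}(z)\geq\kappa z^{n-1}$.
\end{lemma}

\begin{proof}
By scaling and truncation, assume $z=1$ and $B\subset[0,1]$. Put
$\eta:=\sigma/(5n)$ and let $\kappa$ be the constant $\gamma$ of (G). Suppose
that $\one_B^{*n}(1)<\kappa$.

For $B'\subset[0,1]$ we have
$|\one_B^{*n}(1)-\one_{B'}^{*n}(1)|\leq n|B\triangle B'|$. So there is a finite
union of intervals $B'\subset[0,1]$ with $|B\triangle B'|\leq\eta$ and
$\one_{B'}^{*n}(1)<\kappa$. Let $D:=\{j\in\mathbb{Z}:j/N\in B'\}$. By convergence
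of Riemann sums, (G) applies to $D$ when $N$ is large. It yields $D'\subset D$
with $\#(D\setminus D')\leq\eta N$, such that $N$ is not a sum of $n$ elements
of $D'$.

Let $D'':=\{j\in D':j-1\in D'\}$. The set $D$ consists of a bounded number of
runs of consecutive integers, so $\#(D\setminus D'')\leq2\eta N+O(1)$. Hence,
for large $N$,
\[
\phi(l):=\#(D''\cap[1,l])-l/n\geq\sigma l-4\eta N,\qquad l=0,\dots,N.
\]
Let $p$ minimize $\phi$. From $\phi(p)\leq\phi(0)=0$ we get $p<N/n$. Minimality
also gives
\[
\#(D''\cap(p,p+l])\geq l/n,\qquad1\leq l\leq N-p.
\]
Taking $l=1$ shows that $p+1\in D''$, so $p\in D'$. Thus (M) applies to the set
of integers $l\geq0$ for which $p+l\in D'$ or $p+l>N$. Write
$N-np=l_1+\dots+l_n$ with the $l_i$ in this set. Each $p+l_i$ is at most $N$, so
it lies in $D'$. These $n$ numbers add up to $N$, a contradiction.
\end{proof}

\subsection{Construction of the barrier}

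In the next lemma, $Q$ will be the set of points to the left of which Lemma
\ref{count} can be used. When $y$ lies in a long gap of $Q$, its window is
long, and a strictly convex barrier would rise too far above its tangent. We
therefore reduce the slope of the barrier ahead of each gap. The gaps have
total length at most $1$, and this will make all the reductions together cost
only a constant factor.

\begin{lemma}\label{barrier}
For $n\geq2$ and $0<\sigma\leq1$ there is $c\in(0,1]$ with the following
property. Let $Q$ be closed, with $(-\infty,0]\subset Q\subset(-\infty,1]$ and
$|Q\cap[0,1]|\geq\sigma$. Then there are $v\in(0,1]$ with
$Q\cap(0,v)\neq\emptyset$, and a continuous function
$\Psi:(-\infty,v)\to(0,\infty)$ tending to infinity at $v$, such that the
following holds. For all $y<v$ and $H\geq1$ there exist $q\in Q\cap(y,v)$ and
$\tau>0$ with $\tau(q-y)\geq c\sqrt H$ and
\begin{equation}
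H\,\frac{\Psi(x)}{\Psi(y)}\leq H+\tau(x-y)+1
\qquad\text{for }q-n(q-y)\leq x\leq q. \label{tangent}
\end{equation}
\end{lemma}

\begin{proof}
There are four steps.

\step{1} We discard the points of $Q$ which are too close to too many gaps, and
we choose $v$.

A \emph{gap} is a bounded component $G=(u_G,u_G+|G|)$ of
$\mathbb{R}\setminus Q$. Clearly $\sum_G|G|\leq1$. Put
\[
\pi_G(z):=\min\Big(1,\frac{u_G-z}{4n|G|}\Big)\ \text{ for }z\leq u_G,
\qquad\pi_G(z):=1\ \text{ for }z>u_G,
\]
and $w(z):=\prod_G\pi_G(z)$. Since $\int_{\mathbb{R}}\log(1/\pi_G)=4n|G|$, we
have $\int_{\mathbb{R}}\log(1/w)\leq4n$. Set
\[
w_0:=e^{-16n/\sigma},\qquad R:=\{z\in Q:w(z)\geq w_0\}.
\]
Markov's inequality gives $|Q\setminus R|\leq\sigma/4$.

The function $x\mapsto\int_0^x(\one_R-\sigma/4)$ is at most $\sigma/4$ for
$x\leq0$, and at least $\sigma/2$ at $x=1$. So its maximum over $(-\infty,1]$ is
attained at some $v\in(0,1]$. Then
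\begin{equation}
|R\cap[v-t,v]|\geq\sigma t/4\qquad\text{for all }t>0. \label{Rdense}
\end{equation}
In particular $Q$ meets every interval $(v-t,v)$. With $K:=12/\sigma$,
(\ref{Rdense}) also gives
\begin{equation}
|R\cap[v-K\rho,v-2\rho]|\geq\rho\qquad\text{for all }\rho>0. \label{annulus}
\end{equation}

\step{2} We attach a function $\psi_z$ to each $z\in R$.

For $t>z$ let
\[
f_z(t):=\prod_{G:\ (z+u_G)/2\leq t}\pi_G(z).
\]
Put $\psi_z(x):=\int_z^xf_z(t)\,dt$ for $x>z$, and $\psi_z(x):=0$ for $x\leq z$.
The function $f_z$ is nonincreasing, with values in $[w_0,1]$. Hence $\psi_z$
is nondecreasing, $w_0(x-z)_+\leq\psi_z(x)\leq(x-z)_+$, and
\begin{equation}
\psi_z(x)\leq\psi_z(y)+f_z(y)(x-y) \label{concave}
\end{equation}
whenever $x\geq z$ and $y>z$.

Let $G$ be a gap with $u_G\geq z$. Then $u_G>z$, because $\pi_G(z)\geq w_0$. Put
$m:=(z+u_G)/2$. For $z<t<m\leq y$, the factor $\pi_G(z)$ occurs in $f_z(y)$ and
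not in $f_z(t)$, so $f_z(y)\leq\pi_G(z)f_z(t)$. Integrating over $t\in(z,m)$
gives
\[
\frac{u_G-z}2\,f_z(y)\leq\pi_G(z)\psi_z(m)\leq\frac{u_G-z}{4n|G|}\,\psi_z(y),
\]
that is,
\begin{equation}
2n|G|f_z(y)\leq\psi_z(y)\qquad\text{for }y\geq(z+u_G)/2. \label{slope}
\end{equation}
Using (\ref{concave}) and (\ref{slope}) with $y=u_G$, we also get
\begin{equation}
\psi_z(u_G+|G|)\leq2\psi_z(u_G)\leq2(u_G-z). \label{across}
\end{equation}

\step{3} We define $\Psi$ and estimate its size.

For $x<v$ put
\[
\Psi(x):=\int_{R\cap(-\infty,v)}\frac{\psi_z(x)}{(v-z)^3}\,dz.
\]
With $c_0:=w_0K^{-3}<1$ we have
\begin{equation}
\frac{c_0}{v-x}\leq\Psi(x)\leq\frac1{2(v-x)}. \label{size}
\end{equation}
The upper bound follows from $\psi_z(x)\leq(x-z)_+$. For the lower bound,
integrate only over the set in (\ref{annulus}) with $\rho=v-x$; there
$\psi_z(x)\geq w_0\rho$. Each $\psi_z$ is $1$-Lipschitz and vanishes to the left
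of $z$, so $\Psi$ is locally Lipschitz on $(-\infty,v)$.

\step{4} We prove (\ref{tangent}).

Fix $y<v$ and $H\geq1$, and set
\[
\rho:=v-y,\qquad s:=\frac1{5n}\sqrt{\frac{c_0}H}\leq\frac1{5n},\qquad r:=s\rho.
\]
Let $q$ be the smallest point of $Q\cap[y+r,\infty)$. It exists and $q<v$, by
(\ref{Rdense}). Put $d:=q-y\geq r$ and $W:=[y-(n-1)d,q]$. Either $q=y+r$, or
$y+r$ lies in a gap $G=(u_G,q)$. In the second case every $z\in R$ with
$z\leq y+r$ satisfies $z\leq u_G<y+r$. We bound $\psi_z$ on $W$ in three ranges
of $z\in R$.

\emph{First range: $z\leq y-2nr$.} We claim that (\ref{concave}) holds for all
$x\in W$. Only the case $x<z$ needs proof. It forces $(n-1)d>2nr$, so $d>2r$.
Thus the gap $G$ exists, and $|G|>d-r>d/2$. Also $(z+u_G)/2<y$. By
(\ref{slope}),
\[
\psi_z(y)\geq nd\,f_z(y)\geq(y-x)f_z(y).
\]
So the right side of (\ref{concave}) is nonnegative, while its left side is
zero.

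\emph{Second range: $y-2nr<z\leq y+r$.} On $W$ we have
\[
\psi_z\leq\psi_z(q)\leq2(2n+1)r.
\]
If $q=y+r$ this follows from $\psi_z(q)\leq q-z$. Otherwise it follows from
(\ref{across}). This range has length $(2n+1)r$, and on it
$(v-z)^{-3}\leq2\rho^{-3}$. By (\ref{size}), its contribution to $\Psi$ on $W$
is at most
\[
\frac{4(2n+1)^2r^2}{\rho^3}\leq\frac{25n^2s^2}{\rho}
=\frac{c_0}{H\rho}\leq\frac{\Psi(y)}H.
\]

\emph{Third range: $z>y+r$.} Here $z\geq q$, so $\psi_z$ vanishes on $W$.

Adding the three contributions, we find for $x\in W$
\[
\Psi(x)\leq\Psi(y)+\theta(x-y)+\frac{\Psi(y)}H,\qquad
\theta:=\int_{R\cap(-\infty,\,y-2nr]}\frac{f_z(y)}{(v-z)^3}\,dz.
\]
This is (\ref{tangent}) with $\tau:=H\theta/\Psi(y)$. Since $y-2nr\geq v-2\rho$,
(\ref{annulus}) gives $\theta\geq c_0/\rho^2$. By (\ref{size}),
\[
\tau d\geq H\cdot\frac{c_0}{\rho^2}\cdot2\rho\cdot s\rho
=\frac{2c_0^{3/2}}{5n}\sqrt H.
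\]
The lemma holds with $c:=2c_0^{3/2}/(5n)$.
\end{proof}

\subsection{Proof of Lemma \ref{contact}}

We may assume that $1/n+\varepsilon<1$ and, by inner regularity, that $A$ is
compact. Put $\sigma:=\varepsilon/2$ and $\beta:=1/n+\sigma$. Take $\kappa$ and
$c$ from Lemmas \ref{count} and \ref{barrier}.

\step{1} We construct $Q$, as in F.~Riesz's rising sun lemma.

Let $E:=(-\infty,0]\cup A$ and $\Phi(x):=\int_0^x(\one_E-\beta)$, and put
\[
Q:=\{q\leq1:\ \Phi(x)\leq\Phi(q)\text{ for all }x\leq q\}.
\]
The set $Q$ is closed and contains $(-\infty,0]$. By its definition,
\begin{equation}
|E\cap[q-t,q]|\geq\beta t\qquad\text{for }q\in Q,\ t\geq0. \label{back}
\end{equation}
We have $\Phi(1)\geq\sigma$, and the first point at which $\Phi$ takes a given
value in $[0,\sigma]$ lies in $Q\cap[0,1]$. Since $\Phi$ is $1$-Lipschitz,
$|Q\cap[0,1]|\geq\sigma$.

\step{2} We touch $g$ from above on $E$.

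Let $v$ and $\Psi$ be given by Lemma \ref{barrier}. As $Q$ meets $(0,v)$, so does
$A$, by (\ref{back}). The function $g/\Psi$ is upper semicontinuous, is positive
on $A\cap(0,v)$, and tends to $0$ at $v$. It therefore attains its maximum over
$A\cap(0,v)$ at some point $y$. Put $H:=g(y)\geq1$. Since $g$ vanishes on
$(-\infty,0]$,
\[
g(x)\leq H\,\Psi(x)/\Psi(y)\qquad\text{for all }x\in E\cap(-\infty,v).
\]
Take the $q$ and $\tau$ which Lemma \ref{barrier} associates with $y$ and $H$.
Set $d:=q-y$ and $V:=E\cap[q-nd,q]$. Then (\ref{c1}) and (\ref{c2}) hold.

\step{3} We count the solutions.

By (\ref{back}), the set $B:=q-V$ satisfies $|B\cap[0,x]|\geq\beta x$ for
$0\leq x\leq nd$. For $0\leq t\leq d$, Lemma \ref{count} gives
\[
\one_V^{*n}(ny+t)=\one_B^{*n}(nd-t)\geq\kappa(nd-t)^{n-1}\geq\kappa d^{\,n-1}.
\]
This is (\ref{c3}), and the proof is complete.

\subsection{Proof of Theorem \ref{iid}}

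\step{1} We reduce to $X>0$, $u=0$ and $T=1$.

For $a>u$ we have $I_a\subset C_a\cap I_u$, so
\begin{equation}
P(I_a\mid C_a)\leq P(I_a\mid C_a\cap I_u). \label{condition}
\end{equation}
Thus conditioning each summand to exceed $u$ can only increase the loyalty. It
preserves independence and replaces $h(a)$ by $h(a)-h(u)$. The change of
variable $x\mapsto(x-u)/T$ completes the reduction. Now $h=0$ on $(-\infty,0]$.

\step{2} We choose a level and compare the law of $X$ with an explicit measure.

With $c,\kappa$ from Lemma \ref{contact}, set $M:=2e^n\kappa^{-1}c^{1-n}$ and
\[
A:=\{a\in(0,1):\ L_n(a)h(a)^{(n-1)/2}>M\}.
\]
Suppose that $|A|>1/n+\varepsilon$. Since $L_n\leq1$, we have $c\sqrt h\geq1$ on
$A$. So Lemma \ref{contact} applies with $g=h$ and gives $y,\tau,d,V$. Writing
$H:=h(y)$, we have $\tau d\geq c\sqrt H\geq1$. Define
\[
\mu(dx):=\tau e^{-H-1-\tau(x-y)}\one_V(x)\,dx.
\]
We claim that
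\begin{equation}
\mu((t,\infty))\leq P(X>t)\qquad\text{for every real }t. \label{domination}
\end{equation}
This is clear if $V\cap[t,\infty)$ is empty. Otherwise let $x_t$ be its smallest
point. By (\ref{c2}),
\[
\mu((t,\infty))\leq e^{-H-1-\tau(x_t-y)}\leq e^{-h(x_t)}\leq e^{-h(t)}.
\]

\step{3} We bound $P(C_y)$ from below.

Every section of $\{x_1+\dots+x_n>ny\}$ in a coordinate direction is a
half-line $(t,\infty)$. By (\ref{domination}) and Fubini's theorem, we may
replace the law of $X$ by $\mu$ in one coordinate after another. Using
(\ref{c3}),
\begin{align*}
P(C_y)&\geq\tau^ne^{-nH-n}\int_0^\infty e^{-\tau t}\,\one_V^{*n}(ny+t)\,dt\\
&\geq e^{-nH-n}\kappa(\tau d)^{n-1}(1-e^{-\tau d})
\ \geq\ \frac1M\,e^{-nH}H^{(n-1)/2}.
\end{align*}
Hence $L_n(y)H^{(n-1)/2}\leq M$. This contradicts $y\in A$ and proves the
theorem.

\subsection{Proof of Theorem \ref{cliffs}}

By (\ref{submult}) it suffices to treat $n=2$. The absence of cliffs has the
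following consequence: for all $B_0>0$ and $K\geq1$ there are $B,x_0>0$ such
that, for $x\geq x_0$ and $t>0$,
\begin{equation}
h(x+t)-h(x)\leq B_0\quad\Longrightarrow\quad h(x+Kt)-h(x)\leq B. \label{doubling}
\end{equation}
For $K=2$ this restates the hypothesis, and iteration gives every $K$.

Let $A_\delta:=\{a>0:L_2(a)\geq\delta\}$. Put $M:=M(2,1/8)$ and
$B_0:=(M/\delta)^2$. Take $B,x_0$ from (\ref{doubling}) with $K=8$. For
$a\in A_\delta$ with $a\geq x_0$, define
\[
t(a):=\sup\{t:h(a+t)-h(a)\leq B\}\in(0,\infty),\qquad J_a:=[a,a+t(a)).
\]

\step{1} We establish three properties of $J_a$.

First, $J_a\subset A_{\delta'}$ with $\delta':=e^{-2B}\delta$. Indeed, for
$x\in J_a$ we have $C_x\subset C_a$ and $P(I_x)\geq e^{-2B}P(I_a)$.

Second, if $x>a+t(a)/8$, then $h(x)-h(a)>B_0$ by (\ref{doubling}). If moreover
$x\in A_\delta$, then $L_2(x)(h(x)-h(a))^{1/2}>M$. Theorem \ref{iid} with $u=a$
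yields
\begin{equation}
|A_\delta\cap J_a|\leq\Big(\frac18+\frac12+\frac18\Big)|J_a|=\frac34|J_a|.
\label{porous}
\end{equation}

Third, $t(a)=o(a)$ as $a\to\infty$ in $A_\delta$. Otherwise (\ref{doubling})
would make $h(2a)-h(a)$ bounded along a sequence in $A_\delta$ tending to
infinity. But $P(S_2>2a)\geq P(X>2a)P(X>0)$, so
$L_2(a)\leq\exp(h(2a)+h(0)-2h(a))$, and this would tend to $0$ along the
sequence.

\step{2} We compare the densities of $A_\delta$ and $A_{\delta'}$.

Let $U$ be the union of the $J_a$ over $a\in A_\delta\cap[x_0,T]$. By Step 1,
$U\subset A_{\delta'}\cap(0,T+o(T))$. The union $U_0$ of the interiors of these
intervals differs from $U$ by a countable set. Any compact $Z\subset U_0$ is
covered by finitely many of the interiors, with no point covered more than
twice. So (\ref{porous}) gives $|U\setminus A_\delta|\geq|Z|/8$, and therefore
$|U\setminus A_\delta|\geq|U|/8$. It follows that
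$|A_\delta\cap[x_0,T]|\leq\frac78|U|$, whence
\[
\dens A_\delta\leq\tfrac78\,\dens A_{\delta'}.
\]
Thus $\sup_{\delta>0}\dens A_\delta$ is at most $7/8$ of itself, and it vanishes.

\subsection{Proof of Theorem \ref{noniid}}

Let $h_i(x):=-\log P(X_i>x)$. As is done in \cite{FF} for two summands, we work
with the average $g:=(h_1+\dots+h_n)/n$. Note that $P(I_a)=e^{-ng(a)}$. Fix
$\varepsilon>0$ and $0<\delta\leq1$, and put $b:=\log(1/\delta)$. We shall find
$H_0=H_0(n,\varepsilon,\delta)\geq1$ such that, for all positive summands, the set
\[
A:=\{a\in(0,1):\ L_n(a)\geq\delta,\ g(a)>H_0\}
\]
has measure at most $1/n+\varepsilon$.

This suffices. For general summands, condition on $I_0$ as in (\ref{condition})
and rescale by $T$. The levels $a\in(0,T)$ with $L_n(a)\geq\delta$ and
$g(a)-g(0)>H_0$ then have measure at most $(1/n+\varepsilon)T$. The positive
levels with $g(a)-g(0)\leq H_0$ form a bounded set.

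So let the summands be positive, and suppose that $|A|>1/n+\varepsilon$. Take
$y,\tau,d,V$ from Lemma \ref{contact} and put $H:=g(y)$. We will bound $H$ in
terms of $n,\varepsilon,\delta$. As $y\in A$,
\begin{equation}
P(C_y)\leq e^{b-nH}. \label{upperC}
\end{equation}

\step{1} We show that each solution in $V$ gives orthants of substantial
probability.

Let $\Sigma:=\{\mathbf{x}\in V^n:x_1+\dots+x_n=ny\}$. For $\mathbf{x}\in\Sigma$
and $k\in\mathbb{Z}/n\mathbb{Z}$, with indices read modulo $n$, define
$O_k(\mathbf{x})$ and $\Delta_k(\mathbf{x})$ by
\[
O_k(\mathbf{x}):=\bigcap_{i=1}^n(X_i>x_{i+k}),\qquad
P(O_k(\mathbf{x}))=e^{-nH-\Delta_k(\mathbf{x})}.
\]
Since $O_k(\mathbf{x})\subset C_y$, (\ref{upperC}) gives
$\Delta_k(\mathbf{x})\geq-b$. Put $\zeta(x):=g(x)-H-\tau(x-y)$, so that
$\zeta\leq1$ on $V$ by (\ref{c2}). We have
\[
\sum_k\Delta_k(\mathbf{x})=n\sum_{j=1}^n(g(x_j)-H)=n\sum_{j=1}^n\zeta(x_j).
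\]
This sum lies between $-nb$ and $n^2$. Consequently
\begin{equation}
\Delta_k(\mathbf{x})\leq n^2+nb\ \text{ for every }k,\qquad
1-b-n\leq\zeta(x_1)\leq1. \label{twosided}
\end{equation}

\step{2} We extract many disjoint events.

By (\ref{c3}) and the bound on the diameter of $V$, the projection of $\Sigma$
on the first coordinate has measure at least $\kappa n^{2-n}d$. In this
projection choose a maximal family $\xi_1<\dots<\xi_m$ with spacings at least
$(b+n+1)/\tau$. By maximality and (\ref{c1}),
\begin{equation}
m\geq\frac{\kappa n^{2-n}\tau d}{2(b+n+1)}
\geq\frac{\kappa n^{2-n}c\sqrt H}{2(b+n+1)}. \label{many}
\end{equation}
Choose $\mathbf{x}^l\in\Sigma$ with first coordinate $\xi_l$. By
(\ref{twosided}), $g(\xi_{l+1})-g(\xi_l)\geq1$ for $l<m$. So there is an index
$i$ such that $h_i(\xi_{l+1})-h_i(\xi_l)\geq1$ for at least $(m-1)/n$ values of
$l$.

Take $k$ with $i+k\equiv1$. For these values of $l$, the events
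\[
O_k(\mathbf{x}^l)\cap(X_i\leq\xi_{l+1})
\]
are contained in $C_y$. They are disjoint, since the $l$-th one requires
$\xi_l<X_i\leq\xi_{l+1}$. By independence and (\ref{twosided}), each has
probability at least
\[
(1-e^{-1})P(O_k(\mathbf{x}^l))\geq\tfrac12e^{-nH-n^2-nb}.
\]
Comparison with (\ref{upperC}) gives $m\leq1+2ne^{n^2+(n+1)b}$. Together with
(\ref{many}), this bounds $H$ by a constant depending only on $n$,
$\varepsilon$ and $\delta$. If $H_0$ is chosen larger than that constant, we
contradict $y\in A$. The theorem follows.

\end{document}
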